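\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,eucal}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\avg}{avg}

\title[High moments of random polytopes]{High moments of random polytopes in symmetric convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks[2]

\begin{document}

\begin{abstract}
Meckes conjectured that, among symmetric convex bodies in $\R^n$, every moment of the normalized volume of a random polytope is largest for a parallelotope or a crosspolytope. We disprove this for every $n\ge4$. For each $n\ge3$ we find the unique maximizer, up to linear maps, of all sufficiently high moments of the volume of a random simplex. For odd $n$ it is the convex hull of a centered simplex and its negative, and for even $n$ it is a double cone over such a body. We also show that crosspolytopes are the only maximizers of sufficiently high moments for the symmetric convex hull of a fixed number $N\ge n$ of points, and for the convex hull of a fixed number $N\ge2n$ of points.
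\end{abstract}

\maketitle

\section{Introduction} \label{S:intro}

Write $\K_s^n$ for the class of convex bodies $K\subset\R^n$ with $K=-K$, $B_q^n$ for the unit ball of $\ell_q^n$, and $|A|$ for the volume of a set $A$. Given independent uniform points $x_1,\ldots,x_N$ of $K\in\K_s^n$, put
$$U_{K,N}=\frac{|\conv\{x_1,\ldots,x_N\}|}{|K|},\qquad
V_{K,N}=\frac{|\conv\{\pm x_1,\ldots,\pm x_N\}|}{|K|}.$$
As in \cite{M1}, we abbreviate $U_K=U_{K,n+1}$ and $V_K=V_{K,n}$. Invertible linear maps of $K$ do not change the laws of these variables.

Sylvester's problem, in its general form, asks which bodies make their moments extremal. The minimum is attained by ellipsoids \cite{Groemer,M1}. Meckes \cite{M1} conjectured that for all $N$ and all $p\ge1$, the maxima of $\E U_{K,N}^p$ and $\E V_{K,N}^p$ over $\K_s^n$ are attained by a parallelotope or a crosspolytope. He also conjectured that for large $p$ the maximizer of $\E V_K^p$ is close to $B_1^n$. He proved the planar case of the first conjecture in \cite{M2}, by adapting the method of Campi, Colesanti and Gronchi \cite{CCG}. For $n\ge3$ that method has given only necessary conditions. Without symmetry, simplices are expected to be the maximizers, and a proof for the second moment of a random simplex was recently announced \cite{OpenAI}. The symmetric counterpart of that result remains open; see \cite{KM}.

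For odd $d$, let $u_0,\ldots,u_d$ be the vertices of a simplex in $\R^d$ with $\sum u_i=0$, and define
$$P_d=\conv\{\pm u_0,\ldots,\pm u_d\},\qquad P_{d+1}=P_d\oplus[-1,1].$$
Here $K\oplus L=\conv\bigl((K\times\{0\})\cup(\{0\}\times L)\bigr)$ is the free sum. Our main result identifies the maximizer of the high moments for a random simplex.

\begin{thm} \label{T:simplex}
For every $n\ge3$ there is $p_0(n)$ such that
$$\E U_K^p\le\E U_{P_n}^p$$
for all $p\ge p_0(n)$ and $K\in\K_s^n$, with equality only if $K$ is a linear image of $P_n$.
\end{thm}

The polytope $P_n$ has $2n+2$ vertices. Thus $P_3$ is a cube, but for $n\ge4$ the maximizer is neither a parallelotope nor a crosspolytope, and the first conjecture is false. In \cite{M2} the conjecture is relaxed to allow bodies built from these two. For $n\ge5$, however, $P_n$ cannot be built from segments by products and free sums, since the only such polytope with $2n+2$ vertices is $B_\infty^3\oplus B_1^{n-3}$.

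The same proof confirms the second conjecture, in an exact form and for any number of points.

\begin{thm} \label{T:cross}
Let $n\ge3$, and let $X_K$ be either $V_{K,N}$ with $N\ge n$, or $U_{K,N}$ with $N\ge2n$. There is $p_0(n,N)$ such that
$$\E X_K^p\le\E X_{B_1^n}^p$$
for all $p\ge p_0(n,N)$ and $K\in\K_s^n$, with equality only if $K$ is a linear image of $B_1^n$.
\end{thm}

The thresholds $p_0$ come from compactness, and we have no estimate for them. The failure of the conjecture, on the other hand, can be seen in explicit ranges of $p$, and it can be exponentially large.

\begin{thm} \label{T:fail}
Let $n\ge4$ and $A_p=\max\{\|U_{B_1^n,N}\|_p,\|U_{B_\infty^n,N}\|_p\}$.
\begin{enumerate}
\item \label{I:allN} If $n+1\le N\le2n-2$ and $K=B_\infty^3\oplus B_1^{n-3}$, then $\|U_{K,N}\|_p>A_p$ for all sufficiently large $p$.
\item \label{I:explicit} If $N=n+1$, then $\|U_{P_n}\|_p>A_p$ for all $p\ge100n^2$.
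\item \label{I:exp} There is an absolute constant $C$ with the following property. If $n=3r\ge C$, $N=4r$, and $K$ is the free sum of $r$ copies of $B_\infty^3$, then $\|U_{K,N}\|_p\ge1.03^nA_p$ for all $p\ge C\sqrt n$.
\end{enumerate}
\end{thm}

Together these theorems decide the conjecture for high moments for all $n\ge3$ and all $N$, except for $U_{K,2n-1}$. They say nothing about small $p$, and they do not identify the maximizers for $U_{K,N}$ when $n+2\le N\le2n-1$.

As $p\to\infty$, maximizers of $\E U_K^p$ approach the symmetric bodies with the largest inscribed simplices, which go back to F\'ary and R\'edei \cite{FR}. This observation already refutes the conjecture, but two difficulties separate it from Theorem \ref{T:simplex}. For even $n$ the limiting bodies form an $n$-parameter family. Also, for every finite $p$, the facets of $P_n$ can be shifted and tilted with no first-order effect on the moment.

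Section \ref{S:gen} recalls the result of F\'ary and R\'edei and proves Theorem \ref{T:fail}. Section \ref{S:cones} studies the vertex cones of the limiting bodies. In Section \ref{S:asymp} we show that a maximizer lies within $o(1/p)$ of the claimed polytope, and in Section \ref{S:local} that it coincides with it.

\section{General observations} \label{S:gen}

Throughout, $n\ge3$ and $k=\lfloor n/2\rfloor$. Except in the proof of Theorem \ref{T:fail}, positive constants $c,C$ may depend on $n$ and $N$.

Let $S=\{v_0,\ldots,v_n\}\subset\R^n$ be affinely independent, and let $\lambda=(\lambda_0,\ldots,\lambda_n)$ be the barycentric coordinates of the origin. Expanding a determinant along its row of ones gives
\begin{equation} \label{E:signs}
|\conv\{\xi_0v_0,\ldots,\xi_nv_n\}|=\Bigl|\sum_i\xi_i\lambda_i\Bigr|\,|\conv S|,\qquad \xi_i=\pm1 .
\end{equation}
In particular, a largest simplex in a symmetric body has $\lambda\ge0$. Put $\lambda(J)=\sum_{i\in J}\lambda_i$ and $\one=(1,\ldots,1)$, and let
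$$\Lambda=\Bigl\{\frac{\one}{n+1}\Bigr\}\ \ (n\text{ odd}),\qquad
\Lambda=\conv\Bigl\{\frac{\one-e_i}{n},\frac{\one+e_i}{n+2}:0\le i\le n\Bigr\}\ \ (n\text{ even}).$$
The minimum value in the following statement is due to F\'ary and R\'edei \cite{FR}. We include a proof, since we need the equality cases and their stability.

\begin{prop} \label{T:FR}
If $\lambda\ge0$, then
$$\frac{|\conv(S\cup-S)|}{|\conv S|}\ge\binom nk+c\dist(\lambda,\Lambda),$$
and the ratio equals $\binom nk$ when $\lambda\in\Lambda$.
\end{prop}
\begin{proof}
The body $\conv(S\cup-S)$ is a linear image of $B_1^{n+1}$, and is covered twice by the images of its facets. By \eqref{E:signs} the ratio is $\sum_J(1-2\lambda(J))_+$, summed over $J\subset\{0,\ldots,n\}$. This is at least
$$\sum_{\#J\le k}(1-2\lambda(J))=\sum_{j\le k}\left[\binom nj-\binom n{j-1}\right]=\binom nk .$$
Equality means that $\lambda(J)\le1/2$ for $\#J\le k$ and $\lambda(J)\ge1/2$ for $\#J>k$. For odd $n$ this says that all $\lambda_i$ are equal. For even $n$ it says that $\|\lambda-t\one\|_1\le t$, where $t$ is the median of the $\lambda_i$, and this is equivalent to $\lambda\in\Lambda$. Finally, a piecewise linear convex function on a simplex grows at least linearly away from its set of minimizers.
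\end{proof}

\begin{lemma} \label{T:lower}
For $K\in\K_s^n$, $p\ge1$ and $0<t<1$,
$$\|U_{K,N}\|_p\ge t^{nN/p}(1-t)^n\|U_{K,N}\|_\infty .$$
\end{lemma}
\begin{proof}
Let $v_1,\ldots,v_N\in K$ have a hull of maximal volume. The event that $x_i\in(1-t)v_i+tK$ for all $i$ has probability $t^{nN}$. Conditioned on it, the $x_i$ are independent with means $(1-t)v_i$. The volume of a convex hull is a convex function of each point, so Jensen's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:fail}]
The supremum of $U_{B_1^n,N}$ is attained at vertices, so it equals $2^{N-2n}$ for $n+1\le N\le2n$. The hull of $N$ generic points has at most $\frac2n\binom N{n-1}$ facets. Summing the volumes of the cones from the origin over them, and using the Cauchy--Schwarz inequality, the Cauchy--Binet formula and Hadamard's inequality, we get
\begin{equation} \label{E:cube}
\|U_{B_\infty^n,N}\|_\infty^2\le\frac2n\binom N{n-1}\frac{N^n}{4^nn!^2}.
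\end{equation}
We also use two elementary facts. A centered tetrahedron fills one third of $B_\infty^3$, and $|K\oplus L|=\binom{a+b}a^{-1}|K||L|$ for bodies of dimensions $a,b$ which contain the origin.

(\ref{I:allN}) The tetrahedron together with $N-4$ vertices of $B_1^{n-3}$ gives $\|U_{K,N}\|_\infty\ge\frac43\,2^{N-2n}$. By \eqref{E:cube} it suffices to check that
$$\tfrac2n\tbinom N{n-1}N^n<\tfrac{16}9\,4^{N-n}n!^2 .$$
In the five cases with $n\le5$, the left sides are $3125$, $12960$, $46656$, $235298$, $917504$, and the right sides are $4096$, $16384$, $102400$, $409600$, $1638400$. For $n\ge6$, the bounds $\binom N{n-1}\le2^{N-1}$ and $N^n2^{-N}\le(n/(e\log2))^n$ reduce the inequality to $(2.13n)^n<\frac{16}9n\,n!^2$. This holds for $n=6$, and then by induction because $2.13e<7$.

(\ref{I:explicit}) We have $\|U_{B_\infty^n}\|_\infty\le2^{1-n}$ by \eqref{E:cube}; for $n=4$ one also uses that the value is a multiple of $1/24$. On the other hand, $\|U_{P_n}\|_\infty=\binom nk^{-1}\ge2^{1-n}\sqrt{\pi n/8}$. Lemma \ref{T:lower} with $t=1/(20n)$ gives
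$$\|U_{P_n}\|_p/A_p\ge0.95\,(20n)^{-1/80}\sqrt{\pi n/8}>1 .$$

(\ref{I:exp}) Put $q=pn/N$ and $h=\frac q{n+q}(1+q/n)^{-n/q}$. Lemma \ref{T:lower} with $t=n/(n+q)$ gives $\|U_{K,N}\|_p^{1/n}\ge3^{-1/3}h$. Since $h\ge q/(e(n+q))$, while \eqref{E:cube} gives $\|U_{B_\infty^n,N}\|_\infty^{1/n}=O(n^{-1/2})$, the comparison with the cube holds for large $C$. As $3^{-1/3}>1.04\cdot\frac23$, it remains to prove
\begin{equation} \label{E:crossbound}
\|U_{B_1^n,N}\|_p^{1/n}\le1.009\cdot\tfrac23h .
\end{equation}

For an $N\times n$ matrix $x$, let $W(x)$ be the sum of the absolute values of its $n\times n$ minors. If the rows of $x$ are the random points in $B_1^n$, then $U_{B_1^n,N}\le2^{-n}W(x)$. Multiply the rows by independent variables $\rho_i$ with density $u^ne^{-u}/n!$ on $(0,\infty)$. The resulting matrix $y$ has independent entries with density $\frac12e^{-|u|}$. The arithmetic--geometric mean inequality gives $W(y)\ge W(x)\prod\rho_i^{w_i}$, where the $w_i\ge0$ depend only on $x$ and sum to $n$. By log-convexity of moments,
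$$\|W(y)\|_p^{1/n}\ge\|\rho_1\|_q\,\|W(x)\|_p^{1/n}.$$
Moreover $\|\rho_1\|_q\ge\exp\bigl(\frac1q\int_n^{n+q}\log u\,du\bigr)=q/(eh)$. So \eqref{E:crossbound} will follow from $\|W(y)\|_p^{1/n}\le1.009\,p/e$.

Now $W(y)$ is the $\ell_1$ norm of the exterior product of the columns $y^1,\ldots,y^n$. This norm is submultiplicative, and for any $a>0$,
$$\|g_1\wedge\cdots\wedge g_l\|_1\le\tbinom Nl^{1/2}\prod_j\|g_j\|_2\le(1+a^{-2})^{N/2}\prod_ja\|g_j\|_2 .$$
Splitting each column into two parts and expanding, we obtain
$$W(y)\le(1+a^{-2})^{N/2}\prod_j\|y^j\|_*,\qquad\|z\|_*=\min_g\bigl(\|z-g\|_1+a\|g\|_2\bigr).$$
Take for $g$ the truncation of $z$ at $\pm\tau$, where $\tau=\sqrt N$. Then $\|z\|_*\le a^2\tau/2+\sum_iH(z_i)$, where $H(u)=u^2/(2\tau)$ for $|u|\le\tau$ and $H(u)=|u|-\tau/2$ otherwise. For $0<b<1$,
$$\E e^{bH(y_{11})}\le1+\frac8\tau+\frac{e^{-\tau/2}}{1-b},$$
so $\E e^{b\|y^1\|_*}\le e^{B\sqrt N}$ with $B=B(a,b)$. Since $u^p\le(p/(eb))^pe^{bu}$ and the columns are independent,
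$$\|W(y)\|_p^{1/n}\le(1+a^{-2})^{2/3}\,\frac p{eb}\,e^{B\sqrt N/p}.$$
We conclude by choosing $a$ large, $b$ close to $1$, and then $C$ large.
\end{proof}

\section{Extremal bodies and their vertex cones} \label{S:cones}

We prove Theorems \ref{T:simplex} and \ref{T:cross} together. Fix one of the following cases.
\begin{enumerate}
\item[(a)] $X_K=U_{K,N}$, $N=m=n+1$, $P=P_n$, $M=\binom nk^{-1}$.
\item[(b)] $X_K=V_{K,N}$, $N\ge m=n$, $P=B_1^n$, $M=1$.
\item[(c)] $X_K=U_{K,N}$, $N\ge m=2n$, $P=B_1^n$, $M=1$.
\end{enumerate}
By the \emph{hull} of a family of points we mean its convex hull, or its symmetric convex hull in case (b). Its volume is denoted by $\Psi$. Any $m$ points of $K\in\K_s^n$ satisfy $\Psi\le M|K|$. A set of $m$ points attaining equality is a \emph{frame}, and a body which has a frame is \emph{extremal}.

In cases (b) and (c) the extremal bodies are the crosspolytopes, with $2^n$ frames and one frame, respectively. In case (a) they are the bodies $L=\conv(S\cup-S)$ with $\lambda\in\Lambda$. The $i$th barycentric coordinate takes the values
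\begin{equation} \label{E:values}
1,\quad0,\quad2\lambda_i,\quad2\lambda_i-1\qquad\text{at}\qquad v_i,\quad v_l,\quad-v_l,\quad-v_i\qquad(l\ne i).
\end{equation}
As $\lambda_i<1/2$ on $\Lambda$, all the points $\pm v_i$ are distinct vertices of $L$. Every frame $S'$ has $\conv(S'\cup-S')=L$, so it arises from $S$ by changing signs. By \eqref{E:signs} the only frames are $\pm S$, unless some $\lambda_i$ vanishes. That happens only for even $n$ and $\lambda=(\one-e_i)/n$. Then $L$ is a linear image of $P_n$, and it has four frames.

Let $L$ be extremal. For a facet $F$, let $\ell_F$ be the linear functional equal to $1$ on $F$. Let $\mu$ be the normalized cone measure on $\partial L$. The tangent cone at a vertex $v$ is
$$T_v=\{y:\ell_F(y)\le0\text{ for all }F\ni v\}.$$
The function $\Psi$ is smooth near a frame $S$. For $v\in S$, let $\beta=\beta_{S,v}$ be the differential of $\log\Psi$ in the point $v$, and let $\kappa=\kappa_{S,v}=\beta(v)>0$. In case (a), $\beta$ is the linear part of a barycentric coordinate, and $\kappa_{S,v_i}=1-\lambda_i$. In the other cases it is a multiple of a coordinate functional of the crosspolytope. In all cases $\beta(y)\le-c|y|$ on $T_v$, so we may define
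$$Z_{S,v}=\int_{T_v}e^{\beta(y)}\,dy,\qquad D(S)=\prod_{v\in S}\frac{Z_{S,v}}{|L|}.$$

Write the points of $T_v$ as $y-sv$ with $y\in\partial T_v$ and $s\ge0$. The probability density $e^\beta/Z_{S,v}$ then becomes $\kappa e^{-\kappa s}\,ds\,d\nu_{S,v}(y)$ for a probability measure $\nu_{S,v}$ on $\partial T_v$. Almost every $y$ determines a facet $F(y)\ni v$ by $\ell_{F(y)}(y)=0$.

An \emph{array} is a family of numbers $\phi=(\phi_{F,v})$ indexed by incident facets and vertices. It is \emph{even} if $\phi_{-F,-v}=\phi_{F,v}$. We write $\E_{S,v}\phi$ and $\Var_{S,v}\phi$ for the mean and variance of $\phi_{F(y),v}$ under $\nu_{S,v}$.

Each frame $S$ determines a tiling $\T_S$ of $\partial L$ by simplices. In cases (b) and (c) it consists of the facets. In case (a), for $q\in\{k,n-k\}$, let $\T^q$ consist of the simplices obtained from $S$ by deleting a point $v_j$ with $\lambda_j>0$ and negating exactly $q$ of the others. The coefficients in $x=\sum x_iv_i$ are determined up to a multiple of $\lambda$. For almost every $x$, at most one choice has one zero and exactly $q$ negative coefficients. So the simplices $\conv(\{0\}\cup\sigma)$, $\sigma\in\T^q$, do not overlap. Their volumes $\lambda_j|\conv S|$ add up to $\binom nq|\conv S|=|L|$, so $\T^q$ tiles $\partial L$. We put $\T_S=\T^k$.

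Given an array $\phi$, let $\bar\phi_S$ be the function on $\partial L$ which is affine on each $\sigma\in\T_S$, with values $\phi_{F,v}$ at the vertices $v$ of $\sigma$. Here $F=F(\sigma)$ is the facet containing $\sigma$. The following identity balances the gain from enlarging the vertex cones against the cost in volume.

\begin{lemma} \label{T:balance}
For every frame $S$ of an extremal body and every even array $\phi$,
$$\sum_{v\in S}\kappa_{S,v}\,\E_{S,v}\phi=n\int\bar\phi_S\,d\mu .$$
Moreover, $D(S)$ is at most its common value on the frames of $P$.
\end{lemma}
\begin{proof}
Cases (b) and (c) follow by symmetry. In case (a), let $\sigma\in\T^q$ have $v_i$ as a vertex. By \eqref{E:values}, the integral of $e^\beta$ over the tangent cone of $\conv(\{0\}\cup\sigma)$ at $v_i$ is
$$\frac{n!\,|L|\,\mu(\sigma)}{(1-\lambda_i)(1-2\lambda_i)^q}.$$
These cones tile $T_{v_i}$, and the corresponding $\mu(\sigma)$ add up to $(1-\lambda_i)(n-q)/n$. Hence
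$$\frac{n-q}n\sum_{v\in S}\kappa_{S,v}\,\E_{S,v}\phi=\sum_{\sigma\in\T^q}\mu(\sigma)\sum_{v\in\sigma\cap S}\phi_{F(\sigma),v}.$$
Adding this for $q=k$ and $q=n-k$ proves the identity, since $\T^{n-k}=-\T^k$.

The same computation gives
$$D(S)=\bigl((n-k)(n-1)!\bigr)^{n+1}\prod_{i=0}^n(1-2\lambda_i)^{-k}.$$
For odd $n$ there is nothing more to prove. For $n=2k$ this is a convex function of $\lambda$, so it suffices to compare the vertices $(\one-e_i)/n$ and $(\one+e_i)/(n+2)$ of $\Lambda$. The logarithm of the ratio of the two values is $k$ times
$$-2k\log(1-k^{-2})-\log\frac{k+1}{k-1}=\sum_{j\ge1}\frac2{k^{2j-1}}\Bigl(\frac1j-\frac1{2j-1}\Bigr),$$
which is positive.
\end{proof}

Next we translate the facets of a single cone. Fix $S$ and $v$, and omit them from the notation. Put
\begin{align*}
T(\phi)&=\{y:\ell_F(y)+\phi_F\le0\text{ for all }F\ni v\},\qquad Z(\phi)=\int_{T(\phi)}e^\beta,\\
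\Delta_\phi(y)&=\max_{G\ni v}\bigl(\ell_G(y)+\phi_G\bigr)-\phi_{F(y)}\ge0\qquad(y\in\partial T_v).
\end{align*}

\begin{lemma} \label{T:cone}
There is a quadratic form $Q=Q_{S,v}\ge0$ such that, as $t\downarrow0$,
\begin{equation} \label{E:ridge}
\kappa\int\Delta_{t\phi}\,d\nu=t^2\Bigl(\frac{\kappa^2}2\Var\phi+Q(\phi)\Bigr)+o(t^2).
\end{equation}
If $Q(\phi)=0$, there is $w\in\R^n$ with $\phi_F=\ell_F(w)$ for all $F\ni v$. Furthermore $Z(\phi)\le Z(0)e^{-\kappa\E\phi}$, with equality only if $Q(\phi)=0$.
\end{lemma}
\begin{proof}
The function $\Delta_{t\phi}$ is $O(t)$, and its support has $\nu$-measure $O(t)$. Therefore
\begin{equation} \label{E:Zexp}
\frac{Z(t\phi)}{Z(0)}=\int e^{-\kappa(t\phi_{F(y)}+\Delta_{t\phi}(y))}d\nu(y)
=\E e^{-\kappa t\phi}-\kappa\int\Delta_{t\phi}\,d\nu+O(t^3).
\end{equation}
On the other hand, $Z(\phi)$ is a constant multiple of $\int_\R e^{-\kappa r}\omega(r\one-\phi)\,dr$, where $\omega(h)$ is the $(n-1)$-dimensional volume of $\{u\in\ker\beta:\ell_F(u)\le h_F,\ F\ni v\}$. For $h=\one$ this set is a polytope, and each inequality defines a facet.

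We use a theorem of Izmestiev \cite[Section 2]{Izm}: at any polytope of dimension $d\ge2$, simple or not, the volume is a twice differentiable function of the support numbers of the facets, and its Hessian has exactly one positive eigenvalue and a kernel of dimension $d$. The kernel thus consists of the translations. Let $\mathcal H$ be the Hessian of $\omega$ at $\one$.

Expand $\omega(r\one-t\phi)=r^{n-1}\omega(\one-t\phi/r)$ and integrate in $r$. The range $r\le Ct$ contributes $O(t^n)=o(t^2)$, so the $t^2$ coefficient of $Z(t\phi)$ is a positive multiple of $\mathcal H(\phi,\phi)$. In particular
$$\log Z(t\phi)=\log Z(0)-t\kappa\E\phi-t^2Q(\phi)+o(t^2)$$
for a quadratic form $Q$, and \eqref{E:Zexp} gives \eqref{E:ridge}.

Adding a constant to $\phi$ does not change $Q(\phi)$, so suppose $\E\phi=0$. Then $Q(\phi)$ is a negative multiple of $\mathcal H(\phi,\phi)$. By homogeneity, $\mathcal H(\one,\phi)=0$ and $\mathcal H(\one,\one)>0$. Hence $Q(\phi)\ge0$, with equality only if $\phi\in\ker\mathcal H$. Since $\ell_F(v)=1$, this yields the vector $w$.

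Finally, $\log Z$ is concave by Pr\'ekopa's theorem \cite{Prekopa} that marginals of log-concave functions are log-concave. This gives the inequality. In case of equality, $\log Z$ is affine on $[0,\phi]$, so $Q(\phi)=0$.
\end{proof}

The last lemma of this section concerns $P$ alone. Let $c_F$ be the average of the vertices of a facet $F$, and let $\avg_S$ denote the average over the frames of $P$.

\begin{lemma} \label{T:rigid}
\begin{enumerate}
\item \label{I:center} Each $\bar\phi_S$ is continuous on $F$, and $\avg_S\bar\phi_S(c_F)$ is a combination of all the $\phi_{F,v}$, $v\in F$, with positive coefficients. If $\bar\phi_S|_F$ does not depend on $S$, then it is affine.
\item \label{I:linear} Let vectors $w_v=-w_{-v}$ be attached to the vertices of $P$. If $v\mapsto\ell_F(w_v)$ extends to an affine function on every facet $F$, then $w_v=Bv$ for a linear map $B$.
\end{enumerate}
\end{lemma}
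\begin{proof}
Both parts are immediate for the crosspolytope. For odd $d$, the polar of $P_d$ is $\{\xi\in[-1,1]^{d+1}:\sum\xi_i=0\}$. So the facets of $P_d$ are the sets $\conv\{\xi_iu_i\}$ with $\xi_i=\pm1$ and $\sum\xi_i=0$, and the facets of $P_{d+1}$ are pyramids over them. The vertices of a facet have a single affine dependence: those with $\xi_i=1$ and those with $\xi_i=-1$ have the same barycenter.

Such a facet has two triangulations. One consists of the simplices omitting a vertex of the first group, and the other of those omitting a vertex of the second group. Each $\T_S$ induces one of them. The other is obtained by replacing $S$ by $-S$ when $n$ is odd, and by exchanging the apex when $n$ is even. At the common barycenter, the two interpolants equal the averages of $\phi$ over the two groups. This proves (\ref{I:center}).

In (\ref{I:linear}), the dependence gives $\ell_F(\sum_iw_{u_i})=0$ for all $F$. So $\sum_iw_{u_i}=0$, which is the only condition for $B$ to exist.
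\end{proof}

\section{Asymptotics of high moments} \label{S:asymp}

From now on $p\to\infty$ along a sequence, and $K\in\K_s^n$ may depend on $p$. We pass to subsequences without comment. The norm with unit ball $K$ is denoted by $\|\cdot\|_K$.

\begin{prop} \label{T:close}
Suppose that $\E X_K^p\ge\E X_P^p$. Then, after replacing each $K$ by a linear image, $p(\|z\|_K-1)\to0$ uniformly for $z\in\partial P$.
\end{prop}

We first reduce the number of points. Let $Y_K$ be defined like $X_K$, with $m$ points in place of $N$.

\begin{lemma} \label{T:reduce}
In cases \textup{(b)} and \textup{(c)}, $\E X_K^p\le\binom Nm\E Y_K^p+o(p^{-nm})$, uniformly in $K$.
\end{lemma}
\begin{proof}
Let $E\subset K^N$ be the set of configurations with $X_K\ge1-t$ whose hull is not the hull of $m$ of the points. It suffices to prove that $|E|/|K|^N=o(t^{nm})$ uniformly as $t\to0$, and then integrate against $p(1-t)^{p-1}dt$. By compactness of $\K_s^n$ modulo linear maps, we may assume that $K\to L$ and $E\ne\emptyset$. Then the hulls of the configurations in $E$ converge to $L$, so $L$ is a polytope.

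Choose $m$ vertices of $L$, no two of them antipodal in case (b), and a small $r>0$. The points within distance $r$ of a chosen vertex $v$ form its \emph{cluster}. In case (b) we change signs so that no point is within $r$ of $-v$; this costs a factor $2^N$. The cluster point nearest to $v$ is its \emph{leader}, and it tends to $v$. By splitting $E$ into finitely many parts, we may fix the indices of all clusters and leaders.

Suppose that two configurations in $E$ differ by translating each cluster by a vector $y_v$. We show that $|y_v|\le Ct$. Let $F\ni v$ be a facet of $L$, and fix a closed ball in its relative interior, very close to $v$. The first hull misses volume at most $t|K|$. So it contains $(1-Ct)z$ for some $z\in\partial K$ in the cone over this ball. Let $a$ be a linear functional with $a(z)=1=\max_Ka$; then $a\to\ell_F$.

Express $(1-Ct)z$ as a convex combination of the points generating the hull. Since $v$ is a vertex of $L$ and the ball is close to it, at least half of the weight lies on the cluster. Hence $a\ge1-2Ct$ at some cluster point. The translate of that point lies in $K$, so $a(y_v)\le2Ct$. Exchanging the two configurations, we obtain $|\ell_F(y_v)|\le2Ct+o(|y_v|)$. The $\ell_F$ with $F\ni v$ span the dual space, so $|y_v|\le Ct$ with a new constant.

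Now use as coordinates the leaders, the positions of the other cluster points relative to their leaders, and the remaining points. By Fubini's theorem $|E|\le Ct^{nm}|E'|$, where $E'$ is the projection which forgets the leaders. In each configuration of $E$, some point other than a leader is a vertex of the hull, and so is within $o(1)$ of $\partial L$. Thus $E'$ lies in a shrinking neighborhood of a compact null set, and $|E'|\to0$.
\end{proof}

Let $\G_R\subset P^N$ be the set of configurations in which $m$ points have the form $v+y_v/p$, with $v$ running over a frame $S$ and $|y_v|\le R$, and the other points lie in $(1-1/R)P$. For large $p$ the latter points do not affect the hull. So, uniformly on $\G_R$,
\begin{equation} \label{E:density}
\Psi^p=(1+o(1))(M|P|)^p\exp\sum_{v\in S}\beta_{S,v}(y_v).
\end{equation}
On $P^m$ the function $\Psi$ decreases at least linearly with the distance from the frames. Dominated convergence therefore gives, for $N=m$,
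\begin{equation} \label{E:laplace}
\E X_P^p=(1+o(1))\frac{N!}{(N-m)!}\,\frac{M^p}{p^{nm}}\sum_SD(S).
\end{equation}
The formula also holds for $N>m$: the upper bound follows from Lemma \ref{T:reduce}, and the lower bound from integrating \eqref{E:density} over $\G_R$. In particular, the share of $\G_R$ in $\E X_P^p$ tends to $1$ as $p\to\infty$ and then $R\to\infty$.

\begin{proof}[Proof of Proposition \ref{T:close}]
By Lemma \ref{T:reduce} and \eqref{E:laplace},
\begin{equation} \label{E:hyp}
\E Y_K^p\ge(1-o(1))\E Y_P^p .
\end{equation}
Define $\delta\ge0$ by $\|Y_K\|_\infty^p=M^pe^{-\delta}$. Then $\delta=O(\log p)$, so after linear maps $K$ converges to an extremal body $L$.

\begin{claim} \label{C:tight}
The numbers $\delta$ are bounded, and there are extremal bodies $L_p\subset K$ with $|K|\le(1+C\delta/p)|L_p|$.
\end{claim}
\begin{proof}
Take $m$ points of $K$ which maximize $\Psi$. In case (b), let $L_p$ be their hull. In case (c), they form pairs $v_i^\pm$ close to opposite vertices of $L$, and $\Psi=|\det(v_i^+-v_i^-)|/n!$. We take $L_p=\conv\{\pm(v_i^+-v_i^-)/2\}$. In case (a), Proposition \ref{T:FR} gives $\lambda'\in\Lambda$ within $C\delta/p$ of the barycentric coordinates of the origin. Translate the simplex so that these coordinates become $\lambda'$, shrink it by a factor $1-C\delta/p$, and let $L_p$ be its symmetric convex hull.

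Let $v^p$ be the vertex of $L_p$ which tends to the vertex $v$ of $L$. Each facet $F\ni v$ of $L$ contains a simplex with vertex $v$ which is a limit of simplices $\sigma_p$ from the tilings of $\partial L_p$. The functionals $\ell^p$ equal to $1$ on $\sigma_p$ tend to $\ell_F$. A point at height $h$ beyond $\sigma_p$ adds volume at least $ch$ to $L_p$, so $\ell^p(x-v^p)\le C\delta/p$ for all $x\in K$.

For every $y\in\R^n$ we have $\beta_{S,v}(y)\le C\max_{F\ni v}\ell_F(y)_+-c|y|$. Taylor's formula now shows that, for points $x_v\in K$ in a small fixed neighborhood of a frame $S$ of $L$,
\begin{equation} \label{E:decay}
Y_K^p\le M^p\exp\Bigl(C\delta-cp\sum_{v\in S}|x_v-v^p|\Bigr).
\end{equation}
Outside these neighborhoods $Y_K\le M-c$. Using also $Y_K^p\le M^pe^{-\delta}$, we get
$$p^{nm}M^{-p}\,\E Y_K^p\le C(1+\delta)^{nm}e^{-\delta}+o(1).$$
By \eqref{E:hyp}, $\delta$ is bounded.
\end{proof}

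Call a frame $S$ of $L$ \emph{active} if $S^p=\{v^p:v\in S\}$ is a frame of $L_p$. Inactive frames can occur only in case (a), with $n$ even and $0<\lambda'_i\to0$ for some $i$. If $p\lambda_i'$ is bounded, then $\lambda'$ is within $O(1/p)$ of the vertex $(\one-e_i)/n$ of $\Lambda$. In this situation we rebuild $L_p$ from that vertex, which makes all frames active and only replaces $\delta$ by $1+\delta$ in the estimates. If instead $p\lambda_i'\to\infty$, the two inactive frames have $\Psi(S^p)=(1-2\lambda_i')M|L_p|$, and they contribute nothing in the limit.

We may assume that $\gamma=\lim p\log(|K|/|L_p|)$ exists, and that each $p(K-v^p)$ converges on bounded sets to a closed convex set $C_v$. By \eqref{E:decay} and dominated convergence,
\begin{equation} \label{E:limit}
\lim p^{nm}M^{-p}\,\E Y_K^p=m!\sum_{S\text{ active}}e^{-\gamma}\prod_{v\in S}\frac1{|L|}\int_{C_v}e^{\beta_{S,v}} .
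\end{equation}
Put $\phi_{F,v}=-\sup_{C_v}\ell_F$. This is an even array, and its entries are finite by the proof of Claim \ref{C:tight}.

Let $S$ be active, and let $\sigma\in\T_S$ lie in the facet $F$. For each vertex $v$ of $\sigma$, choose $y_v\in C_v$. Then $K$ contains a simplex with vertices $v^p+(y_v+o(1))/p$. Thus for fixed $t_v>0$ with sum $1$,
$$\Bigl\|\sum t_vv^p\Bigr\|_K\le1-\frac1p\sum t_v\ell_F(y_v)+o(1/p).$$
Optimizing over the $y_v$ gives
\begin{equation} \label{E:facet}
\limsup p\Bigl(\Bigl\|\sum t_vv^p\Bigr\|_K-1\Bigr)\le\bar\phi_S\Bigl(\sum t_vv\Bigr).
\end{equation}
Since $K\supset L_p$, integration in polar coordinates and Fatou's lemma yield $\gamma\ge-n\int\bar\phi_S\,d\mu$. Also $C_v\subset T(\phi_{\cdot,v})$, so Lemmas \ref{T:cone} and \ref{T:balance} give
\begin{equation} \label{E:chain}
e^{-\gamma}\prod_{v\in S}\frac1{|L|}\int_{C_v}e^{\beta_{S,v}}
\le D(S)\exp\Bigl(-\gamma-n\int\bar\phi_S\,d\mu\Bigr)\le D(S).
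\end{equation}

Compare \eqref{E:limit} and \eqref{E:chain} with \eqref{E:hyp}, using the second part of Lemma \ref{T:balance}. There must be as many active frames as $P$ has frames. So $L_p$ is a linear image of $P$, and we may take $L_p=L=P$. Moreover, equality holds throughout \eqref{E:chain} for every frame. By Lemma \ref{T:cone}, $C_v=T_v+w_v$ and $\phi_{F,v}=-\ell_F(w_v)$ for some vectors $w_v=-w_{-v}$.

The functions $g_p=p(\|\cdot\|_K-1)$ are now uniformly bounded on $\partial P$ and convex on each facet. So they converge locally uniformly, on the relative interiors of the facets, to a function $g$, and $\gamma=-n\int g\,d\mu$. By \eqref{E:facet} and equality in \eqref{E:chain}, $g=\bar\phi_S$ for every $S$. Lemma \ref{T:rigid} shows that $w_v=Bv$ for a linear map $B$, and that $g=-\ell_F\circ B$ on $F$.

Replace $K$ by $(\mathrm{Id}+B/p)^{-1}K$. Then $C_v=T_v$ and $g=0$. The first equality gives $g_p\le o(1)$ at the vertices, hence on all of $\partial P$. Together with $g_p(c_F)\to0$ and convexity, this gives $g_p\to0$ uniformly.
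\end{proof}

\section{Random polytopes in bodies close to $P$} \label{S:local}

Theorems \ref{T:simplex} and \ref{T:cross} follow, by contradiction, from Proposition \ref{T:close} and the next result.

\begin{prop} \label{T:local}
Suppose that $g=p(\|\cdot\|_K-1)\to0$ uniformly on $\partial P$, and that $K$ is not a linear image of $P$. Then $\E X_K^p<\E X_P^p$ for all large $p$.
\end{prop}
\begin{proof}
We split $g$ into a part which moves the facets and a part which bends or truncates them. For each facet $F$ of $P$, choose a linear functional $a_F\le\|\cdot\|_K$ with equality at $c_F$, in such a way that $a_{-F}=-a_F$. By convexity of $g$ on $F$, we have $a_F=\ell_F+o(1/p)$. Let the linear map $A$ minimize $\sum_F|a_F\circ A-\ell_F|^2$. Then $A=\mathrm{Id}+o(1/p)$, so we may replace $K$ by $A^{-1}K$ and $a_F$ by $a_F\circ A$.

Put $\alpha_F=p(a_F-\ell_F)$ and $\eps=(\sum_F|\alpha_F|^2)^{1/2}\to0$. Let $\alpha$ be the function equal to $\alpha_F$ on $F$, and write
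$$g=\alpha+\psi .$$
On each facet, $\psi$ is convex and nonnegative, and vanishes at a point $c_F'\to c_F$.

We may assume either that $\eps=0$ throughout, in which case all terms involving $\eps$ below are omitted, or that $\alpha_F/\eps\to\hat\alpha_F$. By the choice of $A$, the nonzero family $(\hat\alpha_F)$ is orthogonal to $(\ell_F\circ B)$ for every linear map $B$. Define the even array $\phi_{F,v}=\hat\alpha_F(v)$, and put
$$\mathcal V=\avg_S\sum_{v\in S}\frac{\kappa_{S,v}^2}2\Var_{S,v}\phi,\qquad
\mathcal Q=\avg_S\sum_{v\in S}Q_{S,v}(\phi).$$
If $\mathcal Q$ were zero, Lemmas \ref{T:cone} and \ref{T:rigid}(\ref{I:linear}) would give $\hat\alpha_F=\ell_F\circ B$. Hence $\mathcal Q>0$.

Write nonzero points as $(1+s/p)^{-1}z$ with $z\in\partial P$. For a bounded function $h$ on $\partial P$, let $P[h]=\{s\ge h(z)\}$, so that $K=P[g]\subset P[\alpha]$. Put $I(K)=\int_{K^N}\Psi^p$, and likewise for other sets. Then $\E X_K^p=I(K)/|K|^{N+p}$. By Jensen's inequality,
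\begin{equation} \label{E:volume}
\log\frac{|K|}{|P|}=\log\int\Bigl(1+\frac gp\Bigr)^{-n}d\mu\ge-\frac np\int(\alpha+\psi)\,d\mu .
\end{equation}

In these coordinates the measure $\Psi^pdx/I(P)$ has density
$$f(s,z)=\frac{\Psi^p}{I(P)}\prod_{i=1}^N\frac{n|P|}p\Bigl(1+\frac{s_i}p\Bigr)^{-n-1}$$
with respect to $ds\,d\mu^N(z)$. Its limit is described by \eqref{E:density} and \eqref{E:laplace}. A frame $S$ is chosen uniformly, and one point is assigned to each $v\in S$. For these points the pairs $(s,p(z-v))$ are independent, with laws $\kappa e^{-\kappa s}ds\,d\nu_{S,v}$. The other points are uniform in $P$. The densities converge uniformly on each $\G_R$, and also when the $s_i$ are changed by bounded amounts.

\begin{claim} \label{C:move}
We have
$$\log\frac{I(P[\alpha])}{I(P)}=-n\Bigl(1+\frac Np\Bigr)\int\alpha\,d\mu+\mathcal V\eps^2+o(\eps^2).$$
\end{claim}
\begin{proof}
Let $\Phi(\tau)=I(P[\tau\alpha])/I(P)$ and $t=(\alpha(z_1),\ldots,\alpha(z_N))$. Then
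\begin{equation} \label{E:derivative}
\Phi'(\tau)=-\sum_{i=1}^N\int\!\!\int_{s\ge0,\ s_i=0}t_i\,f(s+\tau t,z)\,ds\,d\mu^N(z).
\end{equation}

We first find $\Phi'(0)$ exactly. The derivative at $0$ of $\log I(P[\tau\alpha])-(N+p)\log|P[\tau\alpha]|$ is linear in $\alpha$ and invariant under the linear symmetries of $P$. So it does not change when $\alpha$ is averaged over them. These symmetries are transitive on the facets. The stabilizer of a facet is transitive on its vertices, apart from the apex when $P=P_{d+1}$. Hence the average of $\alpha$ is constant, or, when $P=P_{d+1}$, a constant plus a multiple of the absolute value of the last coordinate. For such $\alpha$ each $P[\tau\alpha]$ is a linear image of $P$. The derivative therefore vanishes, that is,
$$\Phi'(0)=-n\Bigl(1+\frac Np\Bigr)\int\alpha\,d\mu .$$

Next let $0\le\tau\le1$, and define $\tilde f$ like $f$, with $\max\{\Psi,M|P|/2\}$ in place of $\Psi$. Since $\Psi$ is Lipschitz,
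$$|f(s+\tau t,z)-f(s,z)|\le C\eps\tilde f(s,z),$$
and $\tilde f$ changes by a bounded factor when $s_i$ runs over $[0,1]$. So for large $R$, the integral of $\tilde f$ over the part of the face $\{s_i=0\}$ outside $\G_{2R}$ is at most $C$ times its integral over $P^N\setminus\G_R$. The latter tends to $0$ as $p\to\infty$ and then $R\to\infty$. On $\G_{2R}$ the function $\Psi$ is smooth, and
$$f(s+\tau t,z)=f(s,z)\Bigl(1-\tau\eps\sum_{v\in S}\kappa_{S,v}\phi_{F_v,v}+o(\eps)\Bigr),$$
where $F_v$ is the facet containing the point $z_i$ near $v$. Substituting in \eqref{E:derivative}, we get
$$\Phi'(\tau)=\Phi'(0)+\tau\eps^2\avg_S\E\Bigl(\sum_{v\in S}\kappa_{S,v}\phi_{F_v,v}\Bigr)^2+o(\eps^2),$$
where now the $F_v$ are independent, with the laws induced by $\nu_{S,v}$.

By Lemma \ref{T:balance}, the inner sum has the same mean $n\int\hat\alpha\,d\mu$ for all frames. The square of this mean cancels when we integrate in $\tau$ and take logarithms, and the claim follows.
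\end{proof}

For a constant $R$ to be chosen, we measure the size of $\psi$ by
$$\theta=\avg_S\sum_{v\in S}\kappa_{S,v}\int_{|y|\le R}\psi(v+y/p)\,d\nu_{S,v}(y).$$
Consider the configurations in which one point lies in $P[\alpha]\setminus K$, over a point $z$ within $R/p$ of a vertex, and all the other points lie in $K$. For that one point, $s$ ranges over an interval of length $\psi(z)$ which shrinks to $0$. Restrict the other points as in the definition of $\G_{R'}$, apply the uniform convergence of densities, and let $R'\to\infty$. This gives
$$I(P[\alpha])-I(K)\ge(1-o(1))\,\theta\,I(P).$$
Combining it with \eqref{E:volume} and Claim \ref{C:move}, we obtain
\begin{equation} \label{E:master}
\log\frac{\E X_K^p}{\E X_P^p}\le(\mathcal V+o(1))\eps^2-(1-o(1))\theta+(1+o(1))\,n\int\psi\,d\mu .
\end{equation}

We now divide $\theta$ into two parts, one for each positive term on the right. Let $\eta>0$ be a small constant, depending only on $P$ and fixed in the next proof. For each incident pair $F,v$, choose a compact set $\Omega_{F,v}=-\Omega_{-F,-v}$ in the relative interior of the cone $T_v\cap\ker\ell_F$. We require it to carry at least a fraction $1-\eta$ of the $\nu_{S,v}$-measure of that cone, for all $S\ni v$. Take $R$ so large that $|y|\le R$ on all these sets. Write $\theta=\theta_1+\theta_2$, where $\theta_1$ is their contribution.

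\begin{claim} \label{C:bend}
If $R$ is large enough, then $n\int\psi\,d\mu\le(1-\eta)\theta_1+o(\theta)$.
\end{claim}
\begin{proof}
Let $b_{F,v}$ be the minimum of $\psi$ on $v+\Omega_{F,v}/p$, attained at $z_{F,v}$. Put $b_F=\max_vb_{F,v}$ and $\bar b=\avg_S\bar b_S$. The array $b$ is even, so Lemma \ref{T:balance} gives
\begin{equation} \label{E:theta1}
\theta_1\ge(1-\eta)\,n\int\bar b\,d\mu .
\end{equation}

Let $\Sigma\subset\partial P$ be the set of points which have a barycentric coordinate below $C_1/p$ in some simplex of some $\T_S$ containing them. Here $C_1$ is large in terms of the sets $\Omega_{F,v}$. A point $z\in F\setminus\Sigma$ stays inside each such simplex when its vertices are moved to the $z_{F,v}$, and its barycentric coordinates change by $O(1/p)$. By convexity,
$$\psi(z)\le\bar b(z)+O(b_F/p).$$

Near $c_F$ we can do better. We have $\psi\le b_F$ on $\conv_v\{z_{F,v}\}$ and $\psi(c_F')=0$. So $\psi(z)\le C|z-c_F'|\,b_F$ in a fixed neighborhood of $c_F$. In such a neighborhood $\bar b\ge c\,b_F$, by Lemma \ref{T:rigid}(\ref{I:center}). These constants depend only on $P$, so $\psi\le\bar b/2$ on a ball in $F$ whose radius depends only on $P$. Since $\bar b\le b_F$ on $F$, we can fix $\eta=\eta(P)$ so that, for large $p$,
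$$\int_{\partial P\setminus\Sigma}\psi\,d\mu\le(1-2\eta)\int\bar b\,d\mu .$$

By \eqref{E:theta1}, it remains to show that $\int_\Sigma\psi\,d\mu=o(\theta)$. In one of the simplices, give one barycentric coordinate a value below $C_1/p$. The resulting slice is an $(n-2)$-simplex whose vertices $w$ lie within $O(1/p)$ of vertices of $P$. Each point $z$ of the slice is a convex combination of the points $w+(z-w)/p$, so
$$\psi(z)\le\sum_w\psi\bigl(w+(z-w)/p\bigr).$$
Integrate over the slice, and then over all slices. We find that $\int_\Sigma\psi\,d\mu$ is at most $Cp^{n-2}$ times the integral of $\psi$ over the points within $R/p$ of a vertex, provided that $R$ is large in terms of $C_1$. That integral is $O(p^{1-n}\theta)$, because the density of $\nu_{S,v}$ is bounded below for $|y|\le R$. Hence $\int_\Sigma\psi\,d\mu=O(\theta/p)$.
\end{proof}

\begin{claim} \label{C:ridge}
If $R$ is large enough, then $\theta_2\ge(\mathcal V+\mathcal Q/2)\eps^2$ for large $p$.
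\end{claim}
\begin{proof}
For every facet $G$ we have $\|\cdot\|_K\ge\ell_G+\alpha_G/p$. Applying this to the facets $G\ni v$ gives
$$\psi(v+y/p)\ge\Delta_{\eps\phi}(y)-o(\eps)\qquad(y\in\partial T_v,\ |y|\le R).$$
The support of $\Delta_{\eps\phi}$ lies in finitely many strips of width $O(\eps)$, and for large $p$ it misses the sets $\Omega_{F,v}$. As the density of $\nu_{S,v}$ decays exponentially, the region $|y|>R$ contributes at most $Ce^{-cR}\eps^2$ to $\int\Delta_{\eps\phi}\,d\nu_{S,v}$. Integrating over the support and using \eqref{E:ridge}, we get
$$\theta_2\ge\bigl(\mathcal V+\mathcal Q-Ce^{-cR}-o(1)\bigr)\eps^2 .$$
The claim follows because $\mathcal Q>0$.
\end{proof}

Substituting Claims \ref{C:bend} and \ref{C:ridge} into \eqref{E:master} yields
$$\log\frac{\E X_K^p}{\E X_P^p}\le-c\,\theta$$
for some $c>0$ and all large $p$. If $\theta=0$, the same claims give $\eps=0$ and $\psi=0$, so that $K=P$, contrary to our assumption. Thus $\theta>0$, which proves Proposition \ref{T:local}.
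\end{proof}

\end{document}
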